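\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rs}{\rightsquigarrow}

\begin{document}
\title{Distributed Stochastic Non-Convex Optimization over\\ Time-Varying Directed Networks that Adapt to the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

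\begin{abstract}
We consider $n$ nodes that minimize an average of non-convex functions. In each round every node draws one sample and broadcasts over a strongly connected directed graph. The graphs are usually taken to be independent of the samples. Here an adversary chooses each graph after seeing all samples drawn so far. The resulting selection bias is severe: for $n/4$ rounds, a prescribed node can estimate a mean no better, up to a constant, than if it were alone. We prove that \emph{some} node nevertheless receives every sample of a large committee appointed before those samples were drawn, and can verify that it has. Under mean-squared smoothness, and with messages of unrestricted size, this yields an algorithm that reaches $\E\|\nabla f\|^2\le\epsilon$ in
\[
\cO\Big(\frac{\bar\nu^2}{n\epsilon}+\frac{L\Delta\bar\nu}{n\epsilon^{3/2}}+\frac{L\Delta}{\epsilon}\log^5 n+D\Big(1+\frac{\tau\Delta}{\epsilon}\Big)\Big)
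\]
rounds. Here $\bar\nu^2$ is the noise variance, $L$ the smoothness constant, $\Delta$ the initial gap, $D<n$ a bound on the flooding time, and $\tau\le 2L$ the Hessian dissimilarity of the local objectives. Apart from the factor $\log^5 n$, this is worst-case optimal among zero-respecting algorithms, even for graphs fixed in advance. If $\tau\le L/n$, it is the complexity of the complete graph, up to that factor and an additive $D$. We also treat $B$-strongly connected networks, the Polyak--\L ojasiewicz condition, and identical objectives without mean-squared smoothness.
\end{abstract}

\section{Introduction}

Let the nodes $[n]=\{1,\dots,n\}$, $n\ge2$, communicate over directed graphs $\mathcal G(t)=([n],\mathcal E(t))$, $t=0,1,\dots$. Their task is to find an approximate stationary point of
\begin{equation}\label{eq:prob}
f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad \x\in\R^d,
\end{equation}
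where node $i$ sees the non-convex function $f_i$ only through stochastic gradients. Chen, Hashemi and Vikalo \cite{chv} studied this problem when every $\mathcal G(t)$ is strongly connected, with link failures and stragglers as motivation. Their algorithm Push-ASGD takes $\cO(\epsilon^{-3/2})$ rounds, with constants that depend on the network.

Their analysis treats the graphs as fixed in advance. Yet failures and delays can depend on the data. An unusual sample may keep a node busy, and the event that a sensor records may also disturb its links. The gradients that reach a node are then a selected sample, and averaging more of them need not help.

There is a simple defense: wait until the samples of all $n$ nodes have arrived. This can cost $n-1$ rounds per step. We ask whether a method can avoid this wait and remain correct when the graphs depend on the samples in an arbitrary way. We show that it can. For networks that are strongly connected in every round, the worst-case cost of sample dependence is at most a polylogarithmic factor in the number of rounds.

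\begin{table}[t]
\caption{Rounds needed for $\E\|\nabla f\|^2\le\epsilon$ under mean-squared smoothness, with every graph strongly connected and $L,\Delta,\bar\nu$ constant. TV: time-varying directed graphs. SD: sample-dependent graphs. The flooding rows run a server-based method, replacing each synchronization by $D$ rounds of flooding. The first two methods send $\cO(1)$ vectors per message; the other rows do not restrict message size.}
\label{tb:comp}
\centering\small
\begin{tabular}{@{}lccll@{}}\toprule
Algorithm & TV & SD & Rounds & Remarks\\\midrule
GT-HSGD \cite{xkk} & No & No & $\cO(\frac1{n\epsilon^{3/2}})$ & $\epsilon$ small for the given graph\\[2pt]
Push-ASGD \cite{chv} & Yes & No & $\cO(\frac1{\epsilon^{3/2}})$ & network-dependent constant\\[2pt]
Flooding with \cite{storm} & Yes & Yes & $\cO(\frac1{n\epsilon^{3/2}}+\frac D\epsilon)$ & mini-batches\\[2pt]
Flooding with \cite{murata,patel} & Yes & Yes & $\cO(\frac1{n\epsilon^{3/2}}+\frac{\sqrt D+D\tau}\epsilon+D)$ & local steps\\[2pt]
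\textbf{Cert-ASGD} (Theorem \ref{thm:main}) & Yes & Yes & $\cO(\frac1{n\epsilon^{3/2}}+\frac{\log^5n+D\tau}\epsilon+D)$ & \\\midrule
Lower bound (Theorem \ref{thm:lower}) & -- & -- & $\Omega(\frac1{n\epsilon^{3/2}}+\frac{1+D\tau}\epsilon+D)$ & zero-respecting, static graph\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work and significance}

Variance reduction gives a speedup linear in $n$ for sufficiently small $\epsilon$, both with doubly stochastic weights \cite{xkk} and on directed networks \cite{aspp}. On a static undirected graph with spectral gap $\chi$, the method of \cite{cwl} uses $\tilde\cO(L\Delta/(\sqrt\chi\,\epsilon))$ communication rounds. Lower bounds in which a network parameter multiplies $L\Delta/\epsilon$ are known for static \cite{lu} and time-varying \cite{huang} networks; they use dissimilar local objectives. On time-varying digraphs, stochastic Push-Pull can lose linear speedup \cite{wang}, and exact convergence is possible without knowledge of out-degrees \cite{pulm}.

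Two lines of work are closest to ours. When the local Hessians are similar, local steps between synchronizations \cite{murata,patel} reduce the cost of flooding from a factor $D$ to a factor $\sqrt D$. For identical objectives without mean-squared smoothness, Tyurin and Richt\'arik \cite{tr} obtain near-optimal times on static networks with symmetric delays, by letting a fixed pivot average the first gradients to arrive. They assume that computation and communication times are independent of the gradients. Theorem \ref{thm:pivot} shows that no fixed pivot can play this role in our model. Adversarial dynamic graphs are standard in distributed computing \cite{klo}, where the usual tasks involve no sampling noise.

Our contributions are as follows (see also Table \ref{tb:comp}).

1.~We give a protocol for \emph{certified} mean estimation. On any adaptively chosen sequence of strongly connected graphs, and for $r\le n$, some node obtains the accuracy of order $r^2$ independent samples in $\cO(r\log^3n)$ rounds, with high probability, and knows that it has. Only a variance bound is needed.

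2.~We build on it the algorithm Cert-ASGD, which replaces the factor $\sqrt D$ by $\log^5n$. To our knowledge this is the first guarantee for sample-dependent networks that is optimal up to logarithms for all values of $\tau$. The gain is in the regime $\tau\ll L$. When $\tau$ is of order $L$, flooding is already optimal.

3.~We show that the successful node cannot be named in advance. For $t\le n/4$, a prescribed node has minimax squared error of order $1/t$ after $t$ rounds, against $\cO(1/t^2)$ for sample-independent graphs.

Several ingredients are borrowed. The momentum estimator is that of \cite{storm}, as in \cite{chv}. Nested and dyadic gradient differences appear in \cite{snvrg,asi,arora}. The median rule is from \cite{ny,hs}, and Lemma \ref{lem:large} is a ball-growing argument in the style of \cite{awerbuch}. The halving argument in Lemma \ref{lem:closure} is the one behind deterministic space lower bounds for finding a missing item in a stream \cite{cgs,stoeckl}. Theorem \ref{thm:lower} adapts standard constructions \cite{carmon,arjevani,lu,woodworth}. What is new is the use of the halving argument to force a complete and verifiable sample out of an adversarial network, and its consequences for optimization.

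\section{Preliminaries}

Round $t$ runs from time $t$ to time $t+1$. First, each node $i$ chooses at most two points and evaluates a stochastic gradient $\g_i(\cdot,\xi_t^i)$ at them. It then prepares one message. Next, an adversary chooses $\mathcal G(t)$. The adversary knows the objectives, the algorithm, and all samples and random choices so far, including those of round $t$. Finally, the message of $i$ is delivered to every $j$ with $(i,j)\in\mathcal E(t)$.

Nodes know their own index, a common initial point $\x_0$, and the parameters in the assumptions below. They need not know their out-degrees. Message size is unrestricted. Let $\F_t$ be generated by everything that happens before round $t$.

\begin{assumption}\label{as:oracle}
The samples $\xi_t^1,\dots,\xi_t^n$ are independent of each other and of $\F_t$, and the law of $\xi_t^i$ does not depend on $t$. For all $i,\x,\y$,
\[
\E\,\g_i(\x,\xi^i_t)=\nabla f_i(\x),\qquad \E\|\g_i(\x,\xi^i_t)-\nabla f_i(\x)\|^2\le\nu_i^2,
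\]
and mean-squared smoothness holds:
\begin{equation}\label{eq:mss}
\E\|\g_i(\x,\xi^i_t)-\g_i(\y,\xi^i_t)\|^2\le L^2\|\x-\y\|^2 .
\end{equation}
\end{assumption}

Put $\bar\nu^2=\frac1n\sum_i\nu_i^2$. By \eqref{eq:mss}, each $f_i$ is $L$-smooth. Let $\tau\in[0,2L]$ be a number such that every $\nabla f_i-\nabla f$ is $\tau$-Lipschitz. The value $\tau=2L$ is always valid. Even $\tau=0$ allows the local gradients to differ by arbitrarily large constant vectors.

\begin{assumption}\label{as:gap}
$f^*=\inf f>-\infty$ and $\E f(\x_0)-f^*\le\Delta$.
\end{assumption}

For $s\le t$, write $(i,s)\rs(j,t)$ if there are nodes $i=i_s,i_{s+1},\dots,i_t=j$ such that for each $s\le r<t$ either $i_r=i_{r+1}$ or $(i_r,i_{r+1})\in\mathcal E(r)$. We then say that $(i,s)$ \emph{reaches} $j$ at time $t$.

\begin{assumption}\label{as:net}
There are integers $1\le B\le D\le(n-1)B$ such that, in every execution, the union of any $B$ consecutive graphs is strongly connected, and $(i,s)\rs(j,s+D)$ for all $i,j,s$.
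\end{assumption}

Any proper nonempty set of nodes has an outgoing edge within $B$ rounds. Hence $(i,s)$ reaches at least
\begin{equation}\label{eq:growth}
V(r)=\min\{n,\,1+\lfloor r/B\rfloor\}\ \ge\ \min\{n,r/B\}
\end{equation}
nodes at time $s+r$, and $D=(n-1)B$ is always valid. The connectivity assumption of \cite{chv} is the case $B=1$, $D=n-1$. Throughout,
\[
\Lambda=\lfloor\log_2(nB)\rfloor+1,\qquad\text{so that } 2^\Lambda>nB .
\]

In our algorithms a node forwards all it knows, including whom it heard in each round. Thus node $j$ at time $t$ knows every path ending at $(j,t)$. It also knows what node $i$ computed in round $s<t$ whenever $(i,s)\rs(j,t)$.

\section{The Cert-ASGD Algorithm}

The algorithm uses a set of samples only if the set was specified before the samples were drawn and \emph{all} of them have arrived. We first describe the subroutine that finds such a set.

\paragraph{Requests.} A \emph{request} is a point $\x$ or a pair $(\x,\y)$. Node $i$ answers it in round $t$ by computing $\g_i(\x,\xi_t^i)$ or $\g_i(\x,\xi_t^i)-\g_i(\y,\xi_t^i)$, respectively. For a given request, let $\m_i$ be the mean of an answer of node $i$. Let $\sigma^2$ be the largest value over $i$ of its variance $\E\|\text{answer}-\m_i\|^2$.

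\paragraph{Stages.} A \emph{stage} with integer parameters $r,q\ge1$ runs from a fixed time $t_0$ to $t_1=t_0+\Lambda^2G$, where $G=(\Lambda+q)r$. At time $t_0$ there is a nonempty set of \emph{holders}, each with its own request. In round $t$, node $i$ answers the request of the holder $o$ of smallest index with $(o,t_0)\rs(i,t)$, if there is one.

Put $s_g=t_0+gG$. For $0\le g<\Lambda^2$, $0\le h<\Lambda$ and nodes $u,w$, define the \emph{committee}
\begin{equation}\label{eq:committee}
K(g,h,u,w)=\{z:\ (u,s_g)\rs(z,s_g+hr)\rs(w,a)\},\qquad a=s_g+(h+1)r .
\end{equation}
It is determined at its \emph{appointment time} $a$. Its \emph{batch} is the set $K\times\{a,\dots,a+qr-1\}$ of node--round pairs. Note that $a+qr\le s_{g+1}$.

At time $t_1$, the tuple $(g,h,u,w)$ is a \emph{certificate} at node $c$ for holder $o$ if
\begin{enumerate}
\item[(C1)] $(w,a)\rs(c,t_1)$;
\item[(C2)] $|K|\ge V(r)/2$;
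\item[(C3)] for every $(z,t)$ in the batch, $(z,t)\rs(c,t_1)$ and $z$ answered the request of $o$ in round $t$.
\end{enumerate}
Node $c$ can check these conditions. By (C1) it knows every path ending at $(w,a)$, so it knows $K$ exactly and can tell whether any answer is missing.

A node with a certificate takes the first one in a fixed order. It splits the $qr$ rounds of the batch into $q$ blocks of $r$ rounds and averages the $|K|r$ answers in each block. Around each of the $q$ averages it draws the smallest closed ball containing more than half of them. The center of a smallest such ball, with ties broken by block index, is its \emph{certified estimate}.

\paragraph{Epochs.} The algorithm runs $R$ epochs of $P$ steps, where $P$ is a power of two. An epoch starts with a global gradient estimate $\vv_0$ obtained by flooding. For $1\le k<P$, let $2^{\ell(k)}$ be the largest power of two dividing $k$, and let $k^-=k-2^{\ell(k)}$. The updates are
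\begin{align}
\vv_k&=\vv_{k^-}+\Pi_{L\|\x_k-\x_{k^-}\|}(\hat\dd_k), && 1\le k<P,\label{eq:v}\\
\x_{k+1}&=\x_k-\alpha\uu_k,\qquad \uu_k=\Pi_{\|\vv_0\|}(\vv_k), && 0\le k<P.\label{eq:x}
\end{align}
Here $\Pi_\rho$ projects onto the ball of radius $\rho$ about the origin. The vector $\hat\dd_k$ is a certified estimate for the request $(\x_k,\x_{k^-})$, from a stage with
\begin{equation}\label{eq:rq}
r=r_k=\big\lceil 9\Lambda\sqrt B\,2^{\ell(k)}\big\rceil,\qquad q=63\Lambda .
\end{equation}
Long differences are estimated accurately but rarely, so every dyadic scale takes about the same total time. Different holders may carry different trajectories, and the nodes agree on one only at the end of the epoch. We write $\x_{j,k},\vv_{j,k}$ when the epoch index $j$ is needed.

\begin{algorithm}[t]
\caption{Certified Accelerated Stochastic Gradient Descent (Cert-ASGD)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_{0,0}=\x_0$; step size $\alpha$; momentum $\beta\in(0,1]$; integers $P,R,b_0,b$.
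\FOR{$j=0$ \textbf{to} $R-1$}
\STATE Every node samples for $b$ rounds ($b_0$ if $j=0$) and floods for $D$ rounds. With $\bar\g$ the average over all these samples, every node sets $\vv_{0,0}=\bar\g(\x_{0,0})$ if $j=0$, and otherwise
\[\vv_{j,0}=\bar\g(\x_{j,0})+(1-\beta)\big(\vv_{j-1,0}-\bar\g(\x_{j-1,0})\big).\]
\STATE Every node computes $\x_{j,1}$ by \eqref{eq:x} and is a holder of this trajectory.
\FOR{$k=1$ \textbf{to} $P-1$}
\STATE Run a stage with parameters \eqref{eq:rq}. Each holder requests the pair $(\x_{j,k},\x_{j,k^-})$ of its own trajectory.
\STATE A node with a certificate for holder $o$ extends the trajectory of $o$ by \eqref{eq:v}--\eqref{eq:x}. These nodes are the new holders.
\ENDFOR
\STATE Flood for $D$ rounds. All nodes adopt the trajectory of the holder of smallest index and set $\x_{j+1,0}=\x_{j,P}$.
\ENDFOR
\STATE Node 1 draws $(j,k)$ uniformly from $\{0,\dots,R-1\}\times\{0,\dots,P-1\}$ and floods it.
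\STATE \textbf{Output:} $\hat\x=\x_{j,k}$ if $\|\vv_{j,k}\|\le\|\vv_{j,0}\|$, and $\hat\x=\x_{j,0}$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

All constants hidden by $\cO$ and $\Omega$ are numerical unless stated otherwise. Given $0<\epsilon\le L\Delta$, let $P$ be the largest power of two with
\begin{equation}\label{eq:P}
P\le\max\Big\{1,\ \min\Big\{\frac{D}{9\Lambda\sqrt B},\ \frac L\tau,\ \frac{L\Delta}\epsilon\Big\}\Big\},
\end{equation}
where $L/0=\infty$, and set
\begin{equation}\label{eq:par}
\alpha=\frac1{10L},\quad R=\Big\lceil\frac{320L\Delta}{P\epsilon}\Big\rceil,\quad b_0=1+\Big\lceil\frac{80\bar\nu^2}{n\epsilon}\Big\rceil,\quad b=\Big\lceil\frac Pn\Big(P+\frac{13\bar\nu}{\sqrt\epsilon}\Big)\Big\rceil,\quad \beta=\frac{P^2}{nb}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:oracle}--\ref{as:net} hold and $0<\epsilon\le L\Delta$. Against every adversary, Cert-ASGD with parameters \eqref{eq:P}--\eqref{eq:par} returns the same point $\hat\x$ at all nodes, and $\E\|\nabla f(\hat\x)\|^2\le\epsilon$. The number of rounds is deterministic and is
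\begin{equation}\label{eq:main}
\cO\Big(\frac{\bar\nu^2}{n\epsilon}+\frac{L\Delta\bar\nu}{n\epsilon^{3/2}}+\frac{L\Delta}\epsilon\sqrt B\,\Lambda^5+D\Big(1+\frac{\tau\Delta}\epsilon\Big)\Big).
\end{equation}
\end{theorem}

The two statistical terms carry no network factor and no logarithm. Substituting $D\le n-1$ gives the following.

\begin{corollary}
Let $B=1$ and $\tau\le L/n$, and regard $L,\Delta,\bar\nu>0$ as constants. Then Cert-ASGD takes $\cO(1/(n\epsilon^{3/2}))$ rounds whenever $n\Lambda^5\le\epsilon^{-1/2}$.
\end{corollary}

By Theorem \ref{thm:lower} below, linear speedup of zero-respecting methods ends at $n\asymp\epsilon^{-1/2}$ even on the complete graph. With $D=n-1$, the two flooding bounds in Table \ref{tb:comp} give linear speedup up to $n\asymp\epsilon^{-1/4}$ and $n\asymp\epsilon^{-1/3}$.

\begin{corollary}\label{cor:pl}
Let Assumptions \ref{as:oracle}--\ref{as:net} hold. Suppose that $\|\nabla f(\x)\|^2\ge2\mu(f(\x)-f^*)$ for all $\x$, with $0<\mu\le L$, and put $\kappa=L/\mu$. For $0<\epsilon\le\Delta/2$, restarted Cert-ASGD attains $\E f(\hat\x)-f^*\le\epsilon$ against every adversary in
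\[
\cO\Big(\frac{\bar\nu^2}{n\mu\epsilon}+\frac{\kappa\bar\nu}{n\sqrt{\mu\epsilon}}+\Big(\kappa\sqrt B\,\Lambda^5+D+\frac{D\tau}\mu\Big)\log\frac\Delta\epsilon\Big)\quad\text{rounds.}
\]
\end{corollary}

These results rest on the following guarantee for one stage, which does not use \eqref{eq:mss}.

\begin{theorem}\label{thm:cert}
Let Assumption \ref{as:net} hold, and let the samples be independent as in Assumption \ref{as:oracle}. Consider a stage whose holders and requests are $\F_{t_0}$-measurable. Against every adversary:
\begin{enumerate}
\item[(a)] in every execution, some node has a certificate at time $t_1$;
\item[(b)] given $\F_{t_0}$, with probability at least $1-\Lambda^3n^3e^{-q/8}$, every certified estimate lies within $9\sigma/\sqrt{rV(r)}$ of the convex hull of $\m_1,\dots,\m_n$, where $\sigma$ and $\m_i$ refer to the request being estimated.
\end{enumerate}
\end{theorem}

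\begin{corollary}\label{cor:sgd}
Let Assumptions \ref{as:oracle}--\ref{as:net} hold without \eqref{eq:mss}. Suppose that all $f_i$ equal one $L$-smooth function $f$, that $\nu_i\le\nu$, and that $\x_0$ is deterministic. For $0<\epsilon\le L\Delta$ and $0<\delta<1$, against every adversary, all nodes can find a common point with $\|\nabla f(\hat\x)\|^2\le\epsilon$, with probability at least $1-\delta$, in
\[
D+\cO\Big(\frac{L\Delta}\epsilon\Big(1+\nu\sqrt{\frac B\epsilon}+\frac{\nu^2}{n\epsilon}\Big)\log^3\frac{nBL\Delta}{\epsilon\delta}\Big)\quad\text{rounds.}
\]
\end{corollary}

For $B=1$ this is, up to logarithms and the final flood, the optimal time on a static line graph found in \cite[Section 6]{tr}.

The next theorem shows that ``some node'' in Theorem \ref{thm:cert} cannot be replaced by a prescribed node or a typical node.

\begin{theorem}\label{thm:pivot}
Let $1\le t\le n/4$ and $\nu>0$. There are two laws on $\R$ of variance at most $\nu^2$, and an adversary that always chooses a directed Hamiltonian cycle, with the following property. Choose one of the laws uniformly, call its mean $\theta$, and let each node draw one sample from it per round. For any algorithm, the estimates $\hat\theta_i$ of the nodes at time $t$ satisfy
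\[
\E(\hat\theta_1-\theta)^2\ge\frac{\nu^2}{13t}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\E(\hat\theta_i-\theta)^2\ge\frac{\nu^2}{13t}.
\]
\end{theorem}

An isolated node attains $\nu^2/t$. If strongly connected graphs are chosen independently of the samples, every node attains $2\nu^2/t^2$. Indeed, \eqref{eq:growth} applied backwards in time shows that it knows at least $t^2/2$ samples.

Finally, we show that \eqref{eq:main} is nearly optimal. An algorithm is \emph{zero-respecting} if $\x_0=0$ and every point that a node queries or outputs is supported on coordinates that are nonzero in some stochastic gradient known to it. Push-ASGD and Cert-ASGD, started at $0$, are zero-respecting.

\begin{theorem}\label{thm:lower}
There is a numerical constant $c_0>0$ such that the following holds. For all $n\ge2$ and $1\le B\le D\le(n-1)B$ there is a fixed graph sequence satisfying Assumption \ref{as:net}, static if $B=1$, with this property. Let $0\le\tau\le2L$ and $0<\epsilon\le c_0L\Delta$. Suppose a zero-respecting algorithm attains $\E\|\nabla f\|^2\le\epsilon$ at every node in $T$ rounds, for all instances with parameters $L,\Delta,\bar\nu,\tau$ in all dimensions. Then
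\[
T=\Omega\Big(\frac{\bar\nu^2}{n\epsilon}+\frac{L\Delta\bar\nu}{n\epsilon^{3/2}}+\frac{L\Delta}\epsilon\Big(1+\min\Big\{\sqrt{\frac B{\ln n}},\frac{\bar\nu}{\sqrt\epsilon}\Big\}\Big)+D\Big(1+\frac{\tau\Delta}\epsilon\Big)\Big).
\]
\end{theorem}

The two bounds agree up to logarithmic factors when $B=1$, and for any $B$ once $\epsilon\le\bar\nu^2/B$.

\subsection{Sketch of the proof}

Full proofs are in the appendix. The adversary can withhold one member of any given committee from any given node. The first lemma says that it cannot do so for all committees and all nodes for long. It needs no connectivity.

\begin{lemma}\label{lem:closure}
For every graph sequence and every node $o$, there are $g<\Lambda^2$ and nodes $u,c$ such that $(o,t_0)\rs(u,s_g)$ and, for all $z$,
\[
(u,s_g)\rs(z,s_{g+1})\quad\Longrightarrow\quad(z,s_{g+1})\rs(c,t_1).
\]
\end{lemma}

So $c$ hears from everyone whom $u$ reached in $G$ rounds. Node $c$ cannot check this, because it does not know whom $u$ reached. The second lemma supplies a large subset whose membership it can check.

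\begin{lemma}\label{lem:large}
Under Assumption \ref{as:net}, for every $g<\Lambda^2$ and every node $u$ there are $h<\Lambda$ and $w$ with $|K(g,h,u,w)|\ge V(r)/2$.
\end{lemma}

The adversary still decides which committee succeeds. But it chooses among only $\Lambda^3n^2$ of them, each fixed before its samples were drawn. The median rule makes all of them accurate at once, and Theorem \ref{thm:cert} follows.

For Theorem \ref{thm:main}, consider the adopted trajectory and write
\[
\e_j=\vv_{j,0}-\nabla f(\x_{j,0}),\qquad \bz_{j,k}=\vv_{j,k}-\nabla f(\x_{j,k})-\e_j,\qquad S_j=\sum_{k=0}^{P-1}\|\uu_{j,k}\|^2 .
\]
The adversary selects this trajectory, so the local errors $\bz_{j,k}$ need not have mean zero. We bound them pathwise, outside a rare event.

\begin{lemma}\label{lem:local}
In the setting of Theorem \ref{thm:main}, $\sum_{k<P}\E\|\bz_{j,k}\|^2\le8L^2\alpha^2\,\E S_j$ for every $j$.
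\end{lemma}

The global estimates use the samples of all nodes, so no selection affects them.

\begin{lemma}\label{lem:global}
In the setting of Theorem \ref{thm:main}, $P\sum_{j<R}\E\|\e_j\|^2\le RP\epsilon/40+2L^2\alpha^2\sum_{j<R}\E S_j$.
\end{lemma}

The terms in $S_j$ are then absorbed by the decrease of $f$.

\section{Conclusion}

Graphs that depend on the samples can deprive a prescribed node of any benefit from the network for $\Omega(n)$ rounds. They cannot prevent some node from obtaining a complete sample that it can verify. Letting that node take the next step gives, for networks strongly connected in every round, the optimal worst-case round complexity of zero-respecting methods up to a factor $\cO(\log^5n)$.

The result concerns rounds and oracle calls. Messages are large, nodes follow the protocol, and the logarithmic factors are too large for the method to be practical as stated; we report no experiments. It remains open whether similar bounds hold with $\cO(1)$ vectors per message, and whether any logarithmic loss is necessary.

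\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:closure}}

Call $(u,g)$ \emph{active} if $(o,t_0)\rs(u,s_g)$. Call $(z,g+1)$ a \emph{child} of $(u,g)$ if $(u,s_g)\rs(z,s_{g+1})$. For $0\le g\le\Lambda^2$ define
\[
A(u,g)=\{c:\ (u,s_g)\rs(c,t_1)\}.
\]
This set contains $u$. A child of an active pair is active, and its set is contained in that of its parent.

Suppose the lemma fails. Then for every active $(u,g)$ with $g<\Lambda^2$, and every node $c$, some child $(z,g+1)$ has $c\notin A(z,g+1)$.

Fix an active $(u,g)$ with $g+\Lambda\le\Lambda^2$, and put $A=A(u,g)$. Given $(c_1,\dots,c_\Lambda)\in A^\Lambda$, pass to a child that excludes $c_1$, then to a child of it that excludes $c_2$, and so on. We arrive at an active pair $(z,g+\Lambda)$ with
\[
A(z,g+\Lambda)\subseteq A\setminus\{c_1,\dots,c_\Lambda\}.
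\]
There are only $n$ possible nodes $z$, so one of them arises from at least $|A|^\Lambda/n$ tuples. All entries of these tuples lie in $A\setminus A(z,g+\Lambda)$. Hence
\[
|A\setminus A(z,g+\Lambda)|^\Lambda\ge|A|^\Lambda/n\ge(|A|/2)^\Lambda,
\]
and so $|A(z,g+\Lambda)|\le|A|/2$.

Start from $(o,0)$ and apply this step $\Lambda$ times. We obtain a pair with $|A(z,\Lambda^2)|\le n2^{-\Lambda}<1$. This contradicts $z\in A(z,\Lambda^2)$. \qed

\subsection{Proof of Lemma \ref{lem:large}}

Let $C_h$ be the set of nodes that $(u,s_g)$ reaches at time $s_g+hr$. Since $|C_0|=1$ and $|C_\Lambda|\le n<2^\Lambda$, some $h<\Lambda$ has $|C_{h+1}|\le2|C_h|$. By \eqref{eq:growth}, each $z\in C_h$ belongs to $K(g,h,u,w)$ for at least $V(r)$ nodes $w$, all of which lie in $C_{h+1}$. Therefore
\[
\sum_{w\in C_{h+1}}|K(g,h,u,w)|\ge V(r)|C_h|\ge\frac{V(r)}2|C_{h+1}|,
\]
and some term is at least $V(r)/2$. \qed

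\subsection{Proof of Theorem \ref{thm:cert}}

(a) Fix an execution, and let $o$ be the holder of smallest index. Take $g,u,c$ from Lemma \ref{lem:closure}, and then $h,w$ from Lemma \ref{lem:large}. Let $K$ be the resulting committee and $a$ its appointment time. Condition (C2) holds.

By \eqref{eq:committee}, $(u,s_g)$ reaches every $z\in K\cup\{w\}$ at time $a$. So for such $z$ and $a\le t\le s_{g+1}$,
\[
(o,t_0)\rs(u,s_g)\rs(z,t)\rs(z,s_{g+1})\rs(c,t_1),
\]
where the last step is Lemma \ref{lem:closure}. Taking $(z,t)=(w,a)$ gives (C1). Every $(z,t)$ in the batch has $a\le t<s_{g+1}$. It thus reaches $c$, and $z$ answered the request of $o$ in round $t$, because no holder has a smaller index. This is (C3).

(b) Fix a tuple $(g,h,u,w)$ and a node $o$. The time $a$ is deterministic; condition on $\F_a$. This determines $K$, whether $o$ is a holder, and its request. Suppose that $o$ is a holder and $|K|\ge V(r)/2$, since otherwise the tuple is not a certificate for $o$.

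For $(z,t)$ in the batch, define the \emph{virtual answer} as the answer to the request of $o$ computed from $\xi_t^z$, whether or not node $z$ computes it. Virtual answers do not depend on the graphs chosen from round $a$ on. Given $\F_a$ they are independent, with means $\m_z$ and variances at most $\sigma^2$. Their $q$ block averages are therefore independent, with mean $\m=|K|^{-1}\sum_{z\in K}\m_z$ and variance at most $2\sigma^2/(rV(r))$.

Put $\rho=2\sqrt2\,\sigma/\sqrt{rV(r)}$, and call an average \emph{good} if it is within $\rho$ of $\m$. By Chebyshev's inequality each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-q/8}$. In that case the ball of radius $2\rho$ around a good average contains more than half of the averages. So the selected ball has radius at most $2\rho$. It contains a good average, since two majorities intersect. Its center is thus within $3\rho\le9\sigma/\sqrt{rV(r)}$ of $\m$.

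Take a union bound over the $\Lambda^3n^3$ choices of $(g,h,u,w,o)$. By (C3), whenever a tuple is a certificate for $o$, the answers used are exactly the virtual ones. \qed

\subsection{Proof of Lemma \ref{lem:local}}

Drop the index $j$. If $P=1$ there is nothing to prove, since $\bz_0=0$. Let $P\ge2$. Then \eqref{eq:P} gives $\tau P\le L$ and $9\Lambda\sqrt BP\le D\le nB$. In particular $r_k\le nB$ and $\log_2P<\Lambda$.

For $1\le k<P$ put $\lambda_k=\|\x_k-\x_{k^-}\|$, $\dd_k=\nabla f(\x_k)-\nabla f(\x_{k^-})$ and $\eta_k=\|\Pi_{L\lambda_k}(\hat\dd_k)-\dd_k\|$. Since $\|\dd_k\|\le L\lambda_k$,
\begin{equation}\label{eq:eta}
\eta_k\le\min\{\|\hat\dd_k-\dd_k\|,\ 2L\lambda_k\}.
\end{equation}
Let $I(k)$ be the set of nonzero terms of $k,k^-,(k^-)^-,\dots$. By \eqref{eq:v}, $\|\bz_k\|\le\sum_{a\in I(k)}\eta_a$.

Let $\mathcal A$ be the event that the conclusion of Theorem \ref{thm:cert}(b) holds in all stages of the epoch. One stage fails with conditional probability at most $2^{6\Lambda}e^{-63\Lambda/8}\le2^{-4\Lambda}\le P^{-4}$. So, given the history before the first stage, $\mathcal A$ fails with probability at most $P^{-3}$. That history determines $\vv_0$.

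\emph{On $\mathcal A$.} The request $(\x_k,\x_{k^-})$ has $\sigma\le L\lambda_k$ by \eqref{eq:mss}. Every $\m_i$, and hence their convex hull, is within $\tau\lambda_k$ of $\dd_k$. Also $V(r_k)\ge r_k/B$. Therefore
\[
\eta_k\le\Big(\tau+\frac{9L\sqrt B}{r_k}\Big)\lambda_k\le\Big(\tau+\frac L{\Lambda2^{\ell(k)}}\Big)\lambda_k .
\]
Fix a level $\ell$. Each $I(k)$ contains at most one index $a$ with $\ell(a)=\ell$, and each such $a$ belongs to $I(k)$ exactly for $a\le k<a+2^\ell$. The intervals $[a^-,a)$ of level $\ell$ are disjoint, so Cauchy--Schwarz gives $\sum_{\ell(a)=\ell}\lambda_a^2\le2^\ell\alpha^2S$. Minkowski's inequality over the levels now yields
\[
\Big(\sum_k\|\bz_k\|^2\Big)^{1/2}\le\sum_{\ell<\log_2P}\Big(2^\ell\sum_{\ell(a)=\ell}\eta_a^2\Big)^{1/2}\le\sum_{\ell<\log_2P}\Big(\tau2^\ell+\frac L\Lambda\Big)\alpha\sqrt S\le2L\alpha\sqrt S .
\]

\emph{Off $\mathcal A$.} The intervals $[a^-,a)$, $a\in I(k)$, partition $[0,k)$, and each step has length at most $\alpha\|\vv_0\|$. So \eqref{eq:eta} gives $\|\bz_k\|\le2L\alpha P\|\vv_0\|$, and $\sum_k\|\bz_k\|^2\le4L^2\alpha^2P^3\|\vv_0\|^2$.

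Together, $\sum_k\E\|\bz_k\|^2\le4L^2\alpha^2(\E S+\E\|\vv_0\|^2)$. Finally $\|\vv_0\|^2=\|\uu_0\|^2\le S$. \qed

\subsection{Proof of Lemma \ref{lem:global}}

The points used in line 3 of the algorithm are fixed before its samples are drawn. All the answers reach all nodes, whatever the graphs. Hence $\E\|\e_0\|^2\le\bar\nu^2/(nb_0)\le\epsilon/80$. For $j\ge1$, write $\mathbf w=\bar\g-\nabla f$. Then
\[
\e_j=(1-\beta)\e_{j-1}+\beta\,\mathbf w(\x_{j,0})+(1-\beta)\big(\mathbf w(\x_{j,0})-\mathbf w(\x_{j-1,0})\big).
\]
The last two terms have mean zero given the history before the epoch. Also $\|\x_{j,0}-\x_{j-1,0}\|^2\le\alpha^2PS_{j-1}$, and $0<\beta\le1$. Assumption \ref{as:oracle} gives
\[
\E\|\e_j\|^2\le(1-\beta)\E\|\e_{j-1}\|^2+\frac{2\beta^2\bar\nu^2}{nb}+\frac{2L^2\alpha^2P}{nb}\E S_{j-1}.
\]
Unrolling,
\[
\E\|\e_j\|^2\le\frac\epsilon{80}+\frac{2\beta\bar\nu^2}{nb}+\frac{2L^2\alpha^2P}{nb}\sum_{i<j}(1-\beta)^{j-1-i}\,\E S_i .
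\]
By \eqref{eq:par}, $2\beta\bar\nu^2/(nb)=2P^2\bar\nu^2/(nb)^2\le2\epsilon/169\le\epsilon/80$. Sum over $j$, multiply by $P$, and use $P^2/(\beta nb)=1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:cert}(a), the set of holders is never empty. Every holder reaches every node in $D$ rounds, so all nodes adopt the same trajectory and return the same point.

\emph{Accuracy.} Put $N=RP$ and
\[
\mathcal S=\sum_j\E S_j,\qquad \mathcal Q=\sum_{j,k}\E\big(\|\e_j\|+\|\bz_{j,k}\|\big)^2 .
\]
Both are finite, by induction on $j$, since $S_j\le P\|\vv_{j,0}\|^2$ and $\E\|\nabla f(\x_0)\|^2\le2L\Delta$. Lemmas \ref{lem:local} and \ref{lem:global} give
\begin{equation}\label{eq:Q}
\mathcal Q\le\frac{N\epsilon}{20}+20L^2\alpha^2\mathcal S=\frac{N\epsilon}{20}+\frac{\mathcal S}5 .
\end{equation}
We have $\langle\vv_k,\uu_k\rangle\ge\|\uu_k\|^2$. By smoothness and Young's inequality,
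\begin{align*}
f(\x_{k+1})&\le f(\x_k)-\alpha\|\uu_k\|^2+\alpha\|\uu_k\|\,\|\vv_k-\nabla f(\x_k)\|+\tfrac{L\alpha^2}2\|\uu_k\|^2\\
&\le f(\x_k)-\tfrac\alpha4\|\uu_k\|^2+\tfrac\alpha2\|\vv_k-\nabla f(\x_k)\|^2 .
\end{align*}
Summing over all steps gives $\mathcal S\le40L\Delta+2\mathcal Q$. With \eqref{eq:Q}, this yields $\mathcal S\le\frac53(40L\Delta+N\epsilon/10)$.

Since $\|\uu_{j,k}\|=\min\{\|\vv_{j,k}\|,\|\vv_{j,0}\|\}$, both cases of the output rule satisfy
\[
\|\nabla f(\hat\x)\|\le\|\uu_{j,k}\|+\|\e_j\|+\|\bz_{j,k}\| .
\]
The pair $(j,k)$ is drawn after the trajectory is complete and is independent of it. As $N\ge320L\Delta/\epsilon$,
\[
\E\|\nabla f(\hat\x)\|^2\le\frac{2\mathcal S+2\mathcal Q}N\le\frac{12\,\mathcal S}{5N}+\frac\epsilon{10}\le\frac{160L\Delta}N+\frac\epsilon2\le\epsilon .
\]

\emph{Rounds.} Stage $k$ lasts $64\Lambda^3r_k\le640\Lambda^4\sqrt B\,2^{\ell(k)}$ rounds. There are $P/2^{\ell+1}$ stages of level $\ell$, and fewer than $\Lambda$ levels. So the total number of rounds is at most
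\[
b_0+D+R\big(b+2D+320\Lambda^5\sqrt B\,P\big).
\]
By \eqref{eq:P}, $P\le L\Delta/\epsilon$, so $N=\cO(L\Delta/\epsilon)$. Also $P\le n\sqrt B$, so $Rb\le N(1+\sqrt B+13\bar\nu/(n\sqrt\epsilon))$. Finally, the maximality of $P$ gives
\[
RD=\frac{ND}P\le2N\Big(9\Lambda\sqrt B+\frac{D\tau}L+\frac{D\epsilon}{L\Delta}\Big).
\]
Adding these bounds proves \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries \ref{cor:pl} and \ref{cor:sgd}}

\emph{Corollary \ref{cor:pl}.} For $0\le s<\lceil\log_2(\Delta/\epsilon)\rceil$, run Cert-ASGD from the previous output with gap parameter $\Delta_s=2^{-s}\Delta$ and accuracy $\mu\Delta_s\le L\Delta_s$. If the expected initial gap is at most $\Delta_s$, the output satisfies
\[
\E f(\hat\x)-f^*\le\E\|\nabla f(\hat\x)\|^2/(2\mu)\le\Delta_{s+1}.
\]
By \eqref{eq:main}, run $s$ takes
\[
\cO\Big(\frac{\bar\nu^2}{n\mu\Delta_s}+\frac{\kappa\bar\nu}{n\sqrt{\mu\Delta_s}}+\kappa\sqrt B\Lambda^5+D+\frac{D\tau}\mu\Big)
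\]
rounds. The first two terms sum geometrically, and $\Delta_s>\epsilon$ throughout. \qed

\medskip\noindent
\emph{Corollary \ref{cor:sgd}.} Run $N=\lceil11L\Delta/\epsilon\rceil$ stages, with all nodes as initial holders, and with
\[
q=\big\lceil8\ln(N\Lambda^3n^3/\delta)\big\rceil,\qquad r=1+\big\lceil\max\{36\nu\sqrt{B/\epsilon},\ 36^2\nu^2/(n\epsilon)\}\big\rceil .
\]
In stage $k$ a holder requests its point $\x_k$. A node with a certified estimate $\vv_k$ extends that trajectory by $\x_{k+1}=\x_k-\vv_k/L$ and becomes a holder. At the end, all nodes adopt one trajectory by flooding and output its point with the smallest $\|\vv_k\|$.

By \eqref{eq:growth}, $rV(r)\ge36^2\nu^2/\epsilon$. So by Theorem \ref{thm:cert}, with probability at least $1-\delta$ every estimate has $\|\vv_k-\nabla f(\x_k)\|\le\sqrt\epsilon/4$. On this event smoothness gives
\[
f(\x_{k+1})\le f(\x_k)-\frac1{2L}\Big(\|\nabla f(\x_k)\|^2-\frac\epsilon{16}\Big).
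\]
Hence some $k<N$ has $\|\nabla f(\x_k)\|^2\le2L\Delta/N+\epsilon/16\le\epsilon/4$. The output then has gradient norm at most $\sqrt\epsilon/2+2\cdot\sqrt\epsilon/4=\sqrt\epsilon$. The number of rounds is $D+N\Lambda^2(\Lambda+q)r$. \qed

\subsection{Proof of Theorem \ref{thm:pivot}}

Let $p=1/(8t)$, and let $\varsigma$ be a uniform sign. Each sample equals $\varsigma\nu/\sqrt p$ with probability $p$ and is zero otherwise. The variance is at most $\nu^2$, and $\theta=\varsigma\nu\sqrt p$.

A node becomes \emph{marked}, permanently, when it draws a nonzero sample or receives a message sent by a marked node. In each round, after the samples are drawn, the adversary lists the unmarked nodes by decreasing index, followed by the marked nodes by decreasing index. It joins this list into a directed cycle. At most one edge goes from a marked node to an unmarked one, and it enters the unmarked node of largest index.

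Let $X$ be the number of nonzero samples in the first $t$ rounds, so $\E X=n/8$. At most $X+t$ nodes are marked at time $t$. The expected fraction of unmarked nodes is therefore at least $5/8$.

Node 1 draws a nonzero sample with probability at most $1/8$. It is marked through an edge only if all other nodes are already marked. That requires $X\ge n-t\ge3n/4$, which has probability at most $1/6$. So node 1 is also unmarked with probability at least $5/8$.

Condition on the positions of the nonzero samples and on the random choices of the algorithm. This fixes the graphs, the marks and the estimate of every unmarked node, while $\varsigma$ remains uniform. The conditional mean squared error of an unmarked node is thus at least $\nu^2p$. Both claims follow from $\frac58\cdot\frac{\nu^2}{8t}\ge\frac{\nu^2}{13t}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Cited facts.} We use the following from \cite{carmon} and \cite[Section 3 and Theorem 3]{arjevani}. Here $c_1$ is a numerical constant.
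\begin{enumerate}
\item[(F1)] Let $\epsilon\le c_0L\Delta$. Under variance $\bar\nu^2$ and \eqref{eq:mss}, any randomized algorithm needs $\Omega(\bar\nu^2/\epsilon+L\Delta\bar\nu/\epsilon^{3/2})$ samples in the worst case to reach $\E\|\nabla f\|\le\sqrt\epsilon$. This holds for any fixed number of query points per sample.
\item[(F2)] For $M\ge1$ there is a function $F=\sum_{j=1}^Mh_j$ on $\R^M$ with $F(0)-\inf F\le12M$, and with $\|\nabla F(\x)\|>1$ whenever $x_M=0$. Its terms are $h_1=-\Psi(1)\Phi(x_1)$ and $h_j=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)$ for $j\ge2$. The fixed functions $\Psi,\Phi$ and their first two derivatives are bounded, and $\Psi=0$ on $(-\infty,1/2]$.
\item[(F3)] For $p\in(0,1]$, $\nabla F$ has an unbiased estimator with variance at most $23^2(1-p)/p$ and mean-squared smoothness constant $c_1/\sqrt p$. The last nonzero index of an answer exceeds that of the query by at most one. It exceeds it only if the sample lies in a fixed set of probability at most $p$.
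\end{enumerate}
By (F2), $\nabla h_j(\x)=0$ if $j\ge2$ and $x_{j-1}=0$. The sums $F^{\rm odd}$ and $F^{\rm even}$ of the $h_j$ over odd and even $j$ have terms in disjoint coordinates. So both are $c_1$-smooth, after enlarging $c_1$.

For $\rho>0$ we use the scaled function
\begin{equation}\label{eq:scale}
f(\x)=2\sqrt\epsilon\,\rho\,F(\x/\rho),\qquad M=\big\lfloor\Delta/(24\sqrt\epsilon\,\rho)\big\rfloor .
\end{equation}
If $M\ge1$, it has gap at most $\Delta$, and $\|\nabla f(\x)\|^2>4\epsilon$ whenever $x_M=0$.

\emph{The network.} Let $H=\lfloor D/B\rfloor\in[1,n-1]$. Split the nodes into groups $U_0,\dots,U_H$ whose sizes differ by at most one. In rounds $t\equiv B-1\pmod B$, join in both directions all nodes in equal or adjacent groups. In other rounds there are no edges. Assumption \ref{as:net} holds.

Let $U_-$ and $U_+$ be the unions of the first and of the last $\lfloor H/3\rfloor+1$ groups. They are disjoint, each has at least $n/6$ nodes, and they are at least $H/3$ hops apart. So $k$ successive crossings between them require $T\ge kBH/3\ge kD/6$. It suffices to prove each term of the bound separately.

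\emph{Statistical terms.} Give all nodes the same oracle. One machine can simulate $T$ rounds with $nT$ samples, so (F1) gives the first two terms.

\emph{The term $D$.} On $\R$, take exact gradients of $f_i(x)=Lx^2/2-a_ix$, with $a_i=2\sqrt\epsilon\,n/|U_-|$ on $U_-$ and $a_i=0$ elsewhere. The gap is $2\epsilon/L\le\Delta$, each $f_i'-f'$ is constant, and $f'(0)^2=4\epsilon$. A node of $U_+$ must output $0$ until it has heard from $U_-$. Hence $T\ge D/6$.

\emph{The term $D\tau\Delta/\epsilon$.} Let $\tau>0$ and $\rho=24c_1\sqrt\epsilon/\tau$. With the scaling \eqref{eq:scale}, give $(n/|U_-|)F^{\rm odd}$ to the nodes of $U_-$, give $(n/|U_+|)F^{\rm even}$ to those of $U_+$, and give $0$ to the others. Use exact gradients. Each $f_i$ is $(\tau/2)$-smooth, so the instance is admissible.

A node that does not know coordinate $j\ge2$ can obtain it from its oracle only if it owns $h_j$ and knows coordinate $j-1$. The owners alternate between $U_-$ and $U_+$, so coordinate $M$ requires $M-1$ crossings. Together with the previous bound,
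\[
T\ge\max\{1,M-1\}\,D/6=\Omega\big(D(1+\tau\Delta/\epsilon)\big).
\]

\emph{The remaining term.} Let
\[
p=\min\Big\{1,\ \max\Big\{\frac{\ln n}B,\frac{46^2\epsilon}{\bar\nu^2}\Big\}\Big\},\qquad \rho=\frac{2c_1\sqrt\epsilon}{L\sqrt p},
\]
with $p=1$ if $\bar\nu=0$. Then $M=\lfloor L\Delta\sqrt p/(48c_1\epsilon)\rfloor$. Suppose first that $M\ge1$. Give every node the function \eqref{eq:scale} and the scaled estimator of (F3). This satisfies Assumption \ref{as:oracle} with $\nu_i=\bar\nu$.

In a window of rounds $[kB,(k+1)B)$, no message arrives before the window ends. So the largest coordinate index known in the network grows by at most the maximum of $n$ variables, each dominated by a binomial $(B,p)$ variable. If $p<1$, Jensen's inequality bounds the expectation of this maximum by
\[
\ln\big(n(1+(e-1)p)^B\big)\le\ln n+(e-1)Bp\le3Bp .
\]
If $p=1$, the maximum is at most $B$. The expected largest index at time $T$ is therefore at most $3p(T+B)$. It must equal $M$ with probability at least $3/4$, so $T+B\ge M/(4p)=\Omega(L\Delta/(\epsilon\sqrt p))$.

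If $M=0$, then $L\Delta/(\epsilon\sqrt p)<48c_1/p=\cO(B)$, and the same conclusion holds. Since $B\le D\le6T$, in both cases $T=\Omega(L\Delta/(\epsilon\sqrt p))$. Finally, $1/\sqrt p=\Omega(1+\min\{\sqrt{B/\ln n},\bar\nu/\sqrt\epsilon\})$. \qed

\end{document}
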